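# Generic Finiteness of Recurrence and Stability of Attractors for $C^1$ Switched Systems with a Variable Number of Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear systems under arbitrary switching on a closed manifold of any dimension $n\ge2$. Two systems are close if the closed convex hulls of their sets of subsystems are close in the $C^1$ Hausdorff metric, so a perturbation may change the number of subsystems. We prove that an open and dense set of systems has only finitely many chain recurrence classes. Each class has nonempty interior filled with periodic solutions. The number of classes and the connections between them are locally constant, and every attractor is exponentially stable and depends Lipschitz continuously on the system. Bifurcations of these objects are therefore confined to a closed nowhere dense set. We also give versions for trapping regions in $\mathbb R^n$ and for systems with a common equilibrium whose linearization is stable.

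## 1. Introduction

A switched system is an equation
$$\dot x(t)=f_{\sigma(t)}(x(t)),\tag{1.1}$$
where the signal $\sigma$ is piecewise constant and selects one vector field from a finite or compact set of subsystems. When $\sigma$ is arbitrary, long-term behaviour is organized by the chain recurrence classes, within which the state can circulate, and by the connections between them. A bifurcation occurs when a class appears, when two classes merge, when a connection forms, or when an attractor jumps. The first question of a bifurcation theory is whether such events are exceptional.

Shevchenko and Liu [19] point out how little is known about bifurcations under arbitrary switching. For planar linear systems they reduce worst-case switching to a finite graph of rays and describe how stability is lost. They deduce criteria for local stability and for a bounded attracting region of nonlinear systems. These criteria leave the dynamics inside that region undetermined, and the method is confined to the plane.

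For a single differential equation, the answer to the question depends on the dimension. Peixoto [18] proved that finite and stable recurrence is open and dense on closed orientable surfaces. In higher dimensions, infinitely many attractors coexist for locally generic systems [17], even in the $C^1$ topology [5]. Switched systems also change with dimension: periodic signals decide stability of linear systems up to dimension three [4], but not beyond [16].

The closest positive results for set-valued dynamics are low-dimensional. Davydov [9] proved structural stability of generic smooth control systems on closed orientable surfaces, and Homburg and Young [11] studied stability and bifurcations for bounded noise on surfaces. In any dimension, nondegenerate noise leaves only finitely many *minimal* forward invariant sets [1, 7]. In increasing families satisfying an inner pair condition, a given control set is dense in its chain class for all but countably many parameters [7]. Discontinuities of minimal invariant sets are studied in [13], and persistence under a hyperbolicity hypothesis in [12].

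These results do not bound the number of all classes, and noise alone cannot do so. For example, the classes of $\dot x\in[g(x)-1,g(x)]$ on the line, with $g<1$, are the components of $\{g\ge0\}$. Generic finiteness here follows from Sard's theorem. In higher dimensions the role of $g$ is played by a Lipschitz function of several variables, for which Sard's theorem is unavailable.

Our main result, Theorem 3.6, shows that finite and stable recurrence is nevertheless open and dense on closed manifolds of every dimension $n\ge 2$. The topology is the $C^1$ Hausdorff topology on convex hulls of subsystems. The approximating systems can be chosen with finitely many smooth subsystems, but their number is not bounded. We do not assert topological conjugacy.

The proof appends subsystems that force worst-case trajectories, unless they move very slowly, through finitely many arcs. On arcs, Sard's theorem does hold for Lipschitz functions. Several ideas have precedents:

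- Appending subsystems and reducing to finitely many rays appear in [19], and increasing families in [7].
- Pinning optimal orbits by a corrugation comes from the anti-integrable limit [3], and is related to Lipschitz perturbation in ergodic optimization [8].
- Sard-type arguments for Aubry sets appear in [10].
- Deducing exponential growth from the absence of bounded orbits follows [14].

Section 2 gives definitions and tools. Section 3.1 constructs an auxiliary system under additional assumptions, and Section 3.2 states the general theorem. Section 4 draws consequences and Section 5 concludes. The technical proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Preliminary definitions and results

Let $M$ be a closed Riemannian manifold of dimension $n\ge2$. A *system* is a nonempty compact convex set $\mathcal F$ of $C^1$ vector fields. The space $\mathfrak S$ of systems carries the Hausdorff metric $d$ of the $C^1$ norm. Equation (1.1) is represented by the closed convex hull of its subsystems. Convex hulls of finitely many smooth fields are dense in $\mathfrak S$.

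Put $V_{\mathcal F}(x)=\{f(x):f\in\mathcal F\}$. A *$\delta$-trajectory* is an absolutely continuous curve with $\operatorname{dist}(\dot x,V_{\mathcal F}(x))\le\delta$ almost everywhere. A *trajectory* is a $0$-trajectory, and it is *complete* if it is defined on $\mathbb R$.

Write $x\to y$ if, for every $\delta>0$, some $\delta$-trajectory of duration at least one joins $x$ to $y$. A point is *chain recurrent* if $x\to x$. The *classes* are the equivalence classes of chain recurrent points under $x\to y\to x$. Set
$$R^+(q)=\{y:q\to y\},\qquad R^-(q)=\{y:y\to q\}.$$

These definitions also apply to uniformly Lipschitz sets of fields, as do the following standard facts (see [2] for the last two).

- **Steering.** Moving an endpoint or the midpoint of a $\delta$-trajectory by a distance $r$, and interpolating, gives a $(\delta+Cr)$-trajectory. Here $C$ is uniform for durations bounded below.
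- **Filippov's estimate.** On a bounded interval, any absolutely continuous curve is within $C\int\operatorname{dist}(\dot x,V_{\mathcal F}(x))\,dt$ of a trajectory with the same initial point.
- **Relaxation.** On a bounded interval, every trajectory is a uniform limit of solutions of (1.1) with the same initial point.

By steering, $\to$ is closed and transitive, and limit points of trajectories are chain recurrent. Also, a connected set of chain recurrent points lies in one class: redirect a closed $\delta$-trajectory through each point to a nearby point, and concatenate. Finally, every class contains a complete trajectory, obtained as a limit of periodic $\delta$-trajectories.

**Definition 2.1.** A system is *tame* if it has a neighbourhood $\mathcal U\subset\mathfrak S$ for which there are points $q_1,\dots,q_k$ and constants $r,K,\gamma>0$ such that every $\mathcal F\in\mathcal U$ satisfies the following.

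1. There are exactly $k$ classes $C_1,\dots,C_k$, and $q_i\in\operatorname{int}C_i$. Whether $q_i\to q_j$ does not depend on $\mathcal F$.
2. For every compact set of subsystems with closed convex hull $\mathcal F$, any two points of $\operatorname{int}C_i$ lie on a common periodic solution of (1.1).
3. The set $R_i^+=R^+(q_i)$ is the closure of the set reachable from $q_i$. Every $\delta$-trajectory with $\delta\le r$ and $\operatorname{dist}(x(0),R_i^+)\le r$ satisfies
$$\operatorname{dist}(x(t),R_i^+)\le Ke^{-\gamma t}\operatorname{dist}(x(0),R_i^+)+K\delta,\qquad t\ge0.\tag{2.1}$$
The same statements hold for $R_i^-=R^-(q_i)$ in reversed time.
4. For $\mathcal F'\in\mathcal U$, the Hausdorff distances satisfy
$$d_H\big(R_i^\pm(\mathcal F),R_i^\pm(\mathcal F')\big)\le K\sup_x d_H\big(V_{\mathcal F}(x),V_{\mathcal F'}(x)\big).$$

### 2.2. Two tools

We write $\partial$ for Clarke's generalized gradient. We use the nonsmooth maximum principle with free final time [6, Ch. 5], [20, Ch. 8].

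**Lemma 2.2.** Let $F(x,u)$ be continuous and uniformly Lipschitz in $x$, with $u$ in a compact metric space. Suppose a solution of $\dot x=F(x,u)$ on $[0,S]$ locally minimizes a Lipschitz cost $J(x(0),x(S),S)$, with some endpoint coordinates possibly prescribed. Then there are $\lambda\in\{0,1\}$, an absolutely continuous covector $p$ and a constant $E$, with $(\lambda,p)\ne0$, such that almost everywhere
$$-\dot p\in\partial_x(p\cdot F)(x,u(t)),\qquad p\cdot F(x,u(t))=\max_u p\cdot F(x,u)=E.$$
Moreover, $(p(0),-p(S),E)$ belongs to $\lambda\partial J$ plus the normal space of the endpoint constraints.

**Lemma 2.3.** Let $\phi$ be Lipschitz on a compact interval. For almost every $\epsilon$, the set $\phi^{-1}(\epsilon)$ is finite, and $\phi'$ exists and is nonzero at each of its points.

*Proof.* Apply the area formula $\int\#(A\cap\phi^{-1}(\epsilon))\,d\epsilon=\int_A|\phi'|$ to the whole interval, and then to the set where $\phi'$ vanishes or does not exist. ∎

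A function on $M$ also has at most countably many local minimum values, since each is its infimum over a member of a countable base.

## 3. Stability analysis

### 3.1. Analysis under additional assumptions

We start from a system $\mathcal B=\{f_u:u\in U\}$, where $f_u=\sum_{i=1}^Nu_iF_i$, satisfying two assumptions.

**(A1)** The fields $F_i$ are smooth and span every tangent space. The set $U\subset\mathbb R^N$ is a convex body with smooth boundary of positive curvature.

Tameness does not depend on the Riemannian metric, so we choose the one with $|p|^2=\sum_i(p\cdot F_i(x))^2$ for covectors $p$. Let
$$H_0(x,p)=\max_{u\in U}p\cdot f_u(x).$$
For $p\ne0$ this function is smooth, and its Hessian in $p$ is positive definite transversally to $p$. Denote the maximizer by $u(x,p)$, and put $v(x,p)=f_{u(x,p)}(x)=\partial_pH_0(x,p)$.

**(A2)** Zero is a regular value of $H_0$ on the unit cotangent bundle.

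Let $\Lambda=\{H_0=0,\ |p|=1\}$. We choose small positive constants $b,c,\kappa,\mu$ in this order, with $\mu\le\kappa^2$. The requirements on them appear in Appendix A. Constants in $O(\cdot)$ are independent of $\kappa$ and $\mu$. Put $L=\kappa^{3/2}$ and $I=[\kappa^2,2\kappa^2]$.

**The appended subsystems.** Let $(x_j,p_j)$, $1\le j\le J$, be a maximal $c\kappa$-separated subset of $\Lambda\cap\{|v|\ge b\}$, and let $f_j=f_{u(x_j,p_j)}$. Then $p_j\cdot f_j(x_j)=0$. Choose flow-box coordinates
$$(s,y,h)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$$
centred at $x_j$, with $f_j=\partial_s$. We require that at $x_j$ the coordinate vectors are orthogonal, those other than $\partial_s$ have unit length, and $dh=p_j$. These charts can be chosen with uniform sizes and derivative bounds.

Let $\alpha:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Let $\psi_1$ be the $1$-periodic function equal to $r(r-1)$ for $r\in[0,1]$. For $\epsilon\in I$ and shifts $|s_j|\le c\kappa$, define
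$$\psi(y)=\kappa^{1/2}\mu\sum_{i=1}^{n-2}\psi_1(y_i/\mu),$$
$$w_j^\epsilon=\alpha\Big(\frac{|(y,h)|}{\kappa}\Big)\left[3\epsilon\,\alpha\Big(\frac{s-s_j}{L}\Big)+\psi(y)\,\alpha\Big(\frac{2(s-s_j)}{L}\Big)\right],\qquad g_j^\epsilon=f_j+w_j^\epsilon\,\partial_h.$$
Outside the chart, $g_j^\epsilon=f_j$. The auxiliary system at *level* $\epsilon$ is the Lipschitz system
$$\mathcal G^\epsilon=\operatorname{co}\big(\{f_u:\operatorname{dist}(u,U)\le\epsilon\}\cup\{g_1^\epsilon,\dots,g_J^\epsilon\}\big).$$

The first term of $w_j^\epsilon$ creates a corner in the velocity set, which makes worst-case trajectories keep $y$ constant for a short time. The second term favours lattice values of $y$. In the $j$th chart put
$$G_j=\{|s-s_j|\le4L,\ |(y,h)|\le2\kappa\},\qquad Z_j=\{s=s_j,\ y\in\mu\mathbb Z^{n-2},\ |(y,h)|<\kappa\}.$$
Each $Z_j$ is a finite union of arcs parametrized by $h$.

The support function of the velocity set is $H^\epsilon=\max_{0\le j\le J}H_j^\epsilon$, where
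$$H_0^\epsilon=H_0+\epsilon|p|,\qquad H_j^\epsilon=p\cdot g_j^\epsilon\quad(j\ge1).$$
An index is *active* where it attains the maximum. Let $\Gamma^\epsilon(x,p)$ be the convex hull of the sets $\partial H_j^\epsilon(x,p)$ over the active indices. It is upper semicontinuous and contains $\partial H^\epsilon(x,p)$. An *extremal* is an absolutely continuous curve $(x,p)$ with
$$p\ne0,\qquad H^\epsilon(x,p)=0,\qquad(-\dot p,\dot x)\in\Gamma^\epsilon(x,p).$$
Extremals with $|p(0)|=1$ form a compact set under locally uniform convergence. We write $\hat p=p/|p|$.

**Lemma 3.1.** For small $\kappa$, the shifts $s_j$ can be chosen so that the following hold.

(a) If $j\ge1$ is active at a unit covector $(x,p)$, then $x\in G_j$, $|s-s_j|<2L$, and $(x,p)$ is within $O(\kappa)$ of $(x_j,p_j)$. At most one such index is active. If $x\in G_j$ and $(x,p)$ is within $\kappa$ of $(x_j,p_j)$, only $0$ and $j$ can be active.

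(b) The Lipschitz norm of $g_j^\epsilon-f_j$ is $O(\kappa^{1/2})$. For $\frac12\le|p|\le2$, every element of $\Gamma^\epsilon(x,p)$ is within $O(\kappa^{1/2})$ of $dH_0(x,p)$.

(c) For $\epsilon<\epsilon'$ in $I$ and $|p|=1$, we have $\epsilon'-\epsilon\le H^{\epsilon'}-H^\epsilon\le C(\epsilon'-\epsilon)$.

A trajectory of level $\epsilon$ is *rigid* if, for all $t<t'$, no trajectory of lower level and positive duration joins $x(t)$ to $x(t')$. An extremal is *fast* at time $t$ if $|v(x(t),p(t))|>2b$, and *slow* otherwise.

**Proposition 3.2.** Let $\epsilon\in\operatorname{int}I$. Suppose that an extremal on $[t_0-1,t_0+1]$ is fast at $t_0$ and that its trajectory is rigid. Then there are $j\ge1$ and a time in this interval at which $x\in Z_j$ and $j$ is active.

This proposition brings us to dimension one. Let $\ell(x,y)$ be the infimum of the levels at which a trajectory of duration at least one joins $x$ to $y$, with $\ell(x,y)=2\kappa^2$ if there is none. By steering and Lemma 3.1(c), $\ell$ is Lipschitz. For $\epsilon\in\operatorname{int}I$, we have $x\to y$ for $\mathcal G^\epsilon$ exactly when $\ell(x,y)\le\epsilon$.

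Fix a countable dense set $Q\subset M$, and consider the functions
$$\Phi(x)=\ell(x,x),\qquad\ell(q,\cdot),\qquad\ell(\cdot,q)\qquad(q\in Q).$$
Call $\epsilon\in\operatorname{int}I$ *good* if:

- it is not a local minimum value of any of these functions;
- it satisfies Lemma 2.3 for each of them on the closure of each arc of each $Z_j$;
- it differs from $\ell(q,q')$ for all $q,q'\in Q$.

Almost every level is good.

**Proposition 3.3.** If $\epsilon$ is good, every class of $\mathcal G^\epsilon$ contains a point $q\in Q$ with $\ell(q,q)<\epsilon$.

**Proposition 3.4.** Let $\epsilon$ be good and $q\in Q$. Every extremal on $[0,\infty)$ whose trajectory lies in $\Sigma_q=\{x:\ell(q,x)=\epsilon\}$ has $\sup_t|p(t)|=\infty$.

*Remark 3.1.* The system $-\mathcal G^\epsilon$ arises from $-\mathcal B$ by the same construction, with $p_j,s,h,s_j$ replaced by their negatives. The arcs and the good levels are unchanged. All our statements therefore also hold in reversed time.

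### 3.2. Analysis without additional assumptions

The fields $g_j^\epsilon$ are only Lipschitz, so we must pass to $C^1$ systems. Fix a good $\epsilon$, and let $\mathcal G_\nu\in\mathfrak S$ be obtained from $\mathcal G^\epsilon$ by mollifying $\psi$ at scale $\nu$. Call $\mathcal F\in\mathfrak S$ *$\tau$-near* if $d(\mathcal F,\mathcal G_\nu)<\tau$ for some $0<\nu<\tau$. The $\tau$-near systems form an open set.

**Proposition 3.5.** Let $q\in Q$ satisfy $\ell(q,q)<\epsilon$. There are $T,r,\tau>0$ with the following property. Let $\mathcal F$ be $\tau$-near, and let $A$ be the closure of the set reachable from $q$ under $\mathcal F$. Then every trajectory of $\mathcal F$ with $\operatorname{dist}(x(0),A)\le r$ satisfies
$$\operatorname{dist}(x(T),A)\le\tfrac12\operatorname{dist}(x(0),A).$$

This contraction, used in both time directions, prevents any new class from appearing beside the class of $q$. Since systems satisfying (A1) and (A2) are dense, it leads to the main result, proved in Appendix B.

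**Theorem 3.6.** Let $M$ be a closed manifold of dimension $n\ge2$. In the space $\mathfrak S$ of compact convex sets of $C^1$ vector fields with the $C^1$ Hausdorff metric, the tame systems form an open and dense set. In particular, every system is a limit of tame systems with finitely many smooth subsystems.

## 4. Consequences of Theorem 3.6

### 4.1. Attractors

A *trapping region* is a compact set $N$ such that every trajectory starting in $N$ lies in $\operatorname{int}N$ at all positive times. Its *attractor* is the set of endpoints of trajectories $(-\infty,0]\to N$.

**Corollary 4.1.** A tame system has finitely many attractors. Each is a union of sets $R_i^+$, and hence satisfies (2.1) and has a Lipschitz continuation to nearby systems.

*Proof.* The points reached from $N$ at times in $[1,2]$ form a compact subset of $\operatorname{int}N$. For small $\delta$, Filippov's estimate therefore shows that $\delta$-trajectories of duration at least one which start in $N$ also end in $N$. Thus $R_i^+\subset N$ whenever $C_i$ meets $N$.

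Every point of $R_i^+$ is a limit of endpoints of arbitrarily long trajectories from $q_i$. It therefore has a backward trajectory in $R_i^+$. Conversely, a backward trajectory in $N$ has a limit point in some $C_i$, so its endpoint lies in $R_i^+$. ∎

### 4.2. Systems in $\mathbb R^n$

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a compact domain with smooth boundary and $0\in\operatorname{int}\Omega$. Let $\mathfrak S(\Omega)$ be the space of systems on $\Omega$ whose fields all point strictly inward on $\partial\Omega$. Let $\mathfrak S_0(\Omega)$ be the subspace in which all fields vanish at $0$ and the linearization is uniformly asymptotically stable under arbitrary switching. This combines the local and global situations considered in [19, §4.2].

**Corollary 4.2.**

(a) On an open dense subset of $\mathfrak S(\Omega)$, properties 1 and 2 of Definition 2.1 hold, as do properties 3 and 4 for the sets $R_i^+$.

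(b) On an open dense subset of $\mathfrak S_0(\Omega)$, the classes are $\{0\}$ and a finite, locally constant number $k$ of others, each with nonempty interior and property 2. All trajectories converge uniformly to $0$ if and only if $k=0$.

*Proof.* (a) Embed $\Omega$ in a torus $M$, and let $E$ be a bounded linear extension operator for $C^1$ fields. Restriction of systems from $M$ to $\Omega$ is continuous and onto. It is also open. Indeed, if $d(\mathcal F,\mathcal G|_\Omega)\le a$, then
$$\{g+E(f-g|_\Omega):g\in\mathcal G,\ f\in\mathcal F,\ \|f-g|_\Omega\|_{C^1}\le a\}$$
is a system within $\|E\|a$ of $\mathcal G$ which restricts to $\mathcal F$. Restrictions of tame systems therefore form an open dense set. For small $\delta$, no $\delta$-trajectory leaves $\Omega$, so the classes in $\Omega$ and their sets $R_i^+$ do not depend on the extension.

(b) Work near a given system. By the converse theorem of [15], its linearization has a positive definite homogeneous polynomial Lyapunov function $W$. On a small sublevel set $B$, all nearby systems in $\mathfrak S_0(\Omega)$ satisfy $dW\cdot f\le-aW$ for some $a>0$. The only class meeting $B$ is therefore $\{0\}$.

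Apply the argument of (a) to $\Omega'=\Omega\setminus\operatorname{int}B$. Both $\Omega$ and $B$ remain trapping for any extension from $\Omega'$, so the classes in $\Omega'$ do not depend on the extension. Restriction from $\mathfrak S_0(\Omega)$ to $\Omega'$ is also continuous and open, using an extension operator whose values vanish near $0$. The preimage of an open dense set under this map is open and dense.

If $k=0$, trajectories enter $B$ in uniformly bounded time, since otherwise a limiting trajectory would produce a class in $\Omega'$. If $k>0$, property 2 gives a periodic solution away from the origin. ∎

## 5. Conclusion

In the $C^1$ Hausdorff topology on convex hulls, switched systems on closed manifolds have an open dense set of finite, stable descriptions in every dimension. Births and mergers of classes, changes of connections and jumps of attractors occur only on a closed nowhere dense set.

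The construction uses many subsystems and corrugations with large second derivatives. It does not settle the corresponding questions for a fixed number of subsystems, or for the $C^r$ topology with $r\ge2$.

## Appendix A. Technical proofs from Section 3.1

### A.1. Proof of Lemma 3.1

For unit covectors put $D_j=H_0-p\cdot f_j\ge0$ and $p_h=p\cdot\partial_h$. By (A1), $D_j$ is comparable to $|u(x,p)-u(x_j,p_j)|^2$. We have $-n\kappa^{5/2}\le\psi\le0$, and hence $0\le w_j^\epsilon\le3\epsilon$.

If $j\ge1$ is active, then
$$p_hw_j^\epsilon\ge D_j+\epsilon.\tag{A.1}$$
Thus $w_j^\epsilon(x)>0$, which locates $x$ as claimed, and $D_j=O(\kappa^2)$. It follows that $v(x,p)$ is within $O(\kappa)$ of $v(x_j,p_j)$. The unit normal of a velocity set of $\mathcal B$ is a Lipschitz function of the base point and the boundary point. Hence $(x,p)$ is within $C_1\kappa$ of $(x_j,p_j)$ for a constant $C_1$.

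Call $i$ and $j$ neighbours if $(x_i,p_i)$ and $(x_j,p_j)$ are within $(2C_1+1)\kappa$. The number of neighbours of an index is bounded independently of $\kappa$. At $x_j$, the covector $ds$ is dual to $v/|v|^2$. The $s$-coordinates of two neighbours therefore differ by a constant plus $O(\kappa^2)$ on a ball of radius $O(\kappa)$.

Choose the shifts successively so that $G_i\cap G_j=\emptyset$ for distinct neighbours. Each earlier neighbour excludes an interval of length $O(L)$, so this is possible because $L=o(\kappa)$. This proves (a).

The Lipschitz constant of $w_j^\epsilon$ is $O(\kappa^2/L+\kappa^{1/2})=O(\kappa^{1/2})$. The differential $dH_0(x,p)$ equals $d(p\cdot f_u)$ with $u=u(x,p)$ held fixed. At an active index $j\ge1$, this $u$ is within $O(\kappa)$ of $u(x_j,p_j)$. This proves (b).

The upper bound in (c) is clear, as is the lower bound when $0$ is active. If $j\ge1$ is active, then $\psi\le0$ and (A.1) give
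$$\partial_\epsilon H_j^\epsilon\ge p_hw_j^\epsilon/\epsilon\ge1.$$
Since $H_j^\epsilon$ is affine in $\epsilon$, (c) follows. ∎

### A.2. Proof of Proposition 3.2

*Step 1: the extremal crosses some $G_j$.* Since $H^\epsilon=0$, we have $H_0(x,\hat p)=O(\kappa^2)$. By (A2), $(x,\hat p)(t_0)$ is within $O(\kappa^2)$ of $\Lambda$. As it is fast, it is within $2c\kappa$ of some $(x_j,p_j)$.

By Lemma 3.1(b), $(x,\hat p)$ is uniformly Lipschitz in time, and $\frac12\le\dot s\le2$ near $(x_j,p_j)$. The extremal therefore crosses the whole range $|s-s_j|\le4L$ while staying within $C_2c\kappa$ of $(x_j,p_j)$, with $C_2$ independent of $c$. Choose $c$ so small that during this crossing $C_2c\le1$, $|(y,h)|\le\kappa/2$ and $D_j\le\kappa^2/2$.

Only $0$ and $j$ can then be active. For $|s-s_j|\ge2L$, only $0$ is active. For $|s-s_j|\le L$, only $j$ is active, because at $(x,\hat p)$
$$H_j^\epsilon-H_0^\epsilon=(1+O(\kappa))(3\epsilon+\psi)-D_j-\epsilon>0.$$
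On this central part $\dot x=g_j^\epsilon$, so $y$ has a constant value $y^0$. It remains to prove $y^0\in\mu\mathbb Z^{n-2}$.

*Step 2: a scalar equation for the crossing.* Near $p_j$, the covectors $(\pi_s,\pi_y,1)$ with $H_0^\epsilon=0$ form a smooth graph $\pi_s=-P(x,\pi_y,\epsilon)$. By (A1), $P$ has positive definite Hessian in $\pi_y$, and $\partial_\epsilon P>0$. The corresponding velocity $\partial_pH_0^\epsilon$ is a positive multiple of $(1,a,\Theta)$, where
$$a=\partial_{\pi_y}P,\qquad\Theta=P-\pi_y\cdot a.$$
Inverting the first relation makes $\Theta(x,a,\epsilon)$ a smooth function, increasing in $\epsilon$. Its domain and derivative bounds are independent of $\kappa$ and $\mu$.

With $s$ as parameter, the crossing satisfies
$$y'=\lambda a,\qquad h'=\lambda\Theta(x,a,\epsilon)+(1-\lambda)w_j^\epsilon(x)\tag{A.2}$$
for measurable $\lambda(s)\in[0,1]$ and small $a(s)$. Here $\lambda=0$ for $|s-s_j|\le L$, and $\lambda=1$ for $|s-s_j|\ge2L$. Conversely, by convexity, every nearby solution of (A.2) becomes a trajectory of the corresponding level after a change of time.

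*Step 3: a variation.* Suppose $y^0_i\notin\mu\mathbb Z$. Choose a smooth $\zeta(s)$ equal to one for $|s-s_j|\le2L$ and to zero at $s_j\pm4L$. In (A.2), keep $\lambda$ and the initial point, replace $a$ by $a+r\zeta'e_i$, and replace $\epsilon$ by $\epsilon'$. Since $\lambda=1$ wherever $\zeta'\ne0$, the new $y$-component is $y+r\zeta e_i$, with unchanged final value.

Let $h_*(r,\epsilon')$ be the final value of $h$. It is $C^2$ near $(0,\epsilon)$, because $\psi$ enters only on the central part, where its argument is $y^0+re_i$. On that part the right side of the $h$-equation is independent of $h$. Its first $r$-derivative is bounded independently of $\mu$, and its second is
$$\frac{2\kappa^{1/2}}{\mu}\,\alpha\Big(\frac{2(s-s_j)}L\Big).$$
Elsewhere, all derivatives up to order two are bounded independently of $\mu$. The variational equations give
$$\partial_r^2h_*(0,\epsilon)\ge C^{-1}\frac{\kappa^{1/2}L}{\mu}-C(\kappa),$$
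with constants independent of the extremal and of $\mu$. Choose $\mu$ so that the right side is positive.

Then $h_*(r,\epsilon)>h_*(0,\epsilon)$ for some small $r$. For $\epsilon'<\epsilon$ close to $\epsilon$, monotonicity and continuity give
$$h_*(0,\epsilon')\le h_*(0,\epsilon)<h_*(r,\epsilon').$$
An intermediate value of $r$ yields a trajectory of level $\epsilon'$ with the same endpoints as the crossing. This contradicts rigidity. ∎

### A.3. Slow extremals

We now choose $b$, using only $\mathcal B$. Let $\Lambda_0=\Lambda\cap\{v=0\}$. If it is empty, choose $b$ so that no extremal is ever slow.

Otherwise, $\Lambda_0$ is compact and projects injectively to $M$, since a boundary point of a velocity set has a unique unit normal. By (A2), $\partial_xH_0\ne0$ on $\Lambda_0$. A partition of unity gives a smooth field $Y$, with $\|Y\|_\infty\ge1$, whose cotangent lift $\tilde Y=(Y,-p\,DY)$ satisfies $\tilde YH_0>3$ on $\Lambda_0$. Let $\varphi^\theta$ be the flow of $Y$.

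By Lemma 3.1(b), there is $c_0>0$, depending only on $\mathcal B$, such that for small $\kappa$ every extremal satisfies
$$\int_t^{t+1}|p|\ge2c_0|p(t)|.\tag{A.3}$$
Choose $\rho<1/6$ so that $\tilde YH_0>3$ within $3\rho$ of $\Lambda_0$, and so that $p\cdot Y$ varies by less than $c_0$ between unit covectors at distance at most $\rho$.

If $(x,p)\in\Lambda_0$, then $H_0(x,\pi)>0$ for every unit $\pi\ne p$. Compactness gives $c_*>0$ such that the following holds for all small $b,\theta_0>0$. Whenever $|p|=1$, $|v(x,p)|\le2b$ and $0\le\theta\le\theta_0$:

- the point $(x,p)$ is within $\rho$ of $\Lambda_0$;
- each unit covector $\pi$ at $\varphi^\theta(x)$ either is within $\rho$ of $(x,p)$ or has $H_0(\pi)\ge c_*$.

We also require that $|D\varphi^\theta w+\omega Y|\le c_*/2$ for $|w|\le3b$ and $|\omega|,\theta\le\theta_0$, and that $\tilde Y$ moves unit covectors by less than $\rho$ in time $\theta_0$.

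**Lemma A.1.** Let $(x,p)$ be an extremal that is slow at all times. Then
$$\frac{d}{dt}(p\cdot Y)\le-|p|.\tag{A.4}$$
For a Lipschitz function $\theta(t)\in[0,\theta_0]$, the curve $z(t)=\varphi^{\theta(t)}(x(t))$ has the following properties.

(a) If $|\dot\theta|\le\theta/\|Y\|_\infty$, it is a trajectory of level $\epsilon$. If $\theta\equiv\theta_0$, it is a trajectory of lower level.

(b) If $\hat p\cdot Y\ge2c_0$ throughout and $\theta(t)=\theta_0(1-t)$ on $[0,1]$, it is a trajectory of lower level.

*Proof.* Within $3\rho$ of $\Lambda_0$, Lemma 3.1(b) shows that every element of $\Gamma^\epsilon$ takes a value at least one on $\tilde Y$. Since $\frac d{dt}(p\cdot Y)=-(-\dot p,\dot x)\cdot\tilde Y$, homogeneity gives (A.4).

Let $\pi$ be a unit covector at $z(t)$. We have $|\dot x|\le3b$, so $|\dot z|\le c_*/2$. If $H_0(\pi)\ge c_*$, it follows that $H^\epsilon(\pi)-\pi\cdot\dot z\ge c_*/2$.

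Otherwise $\pi$ is within $\rho$ of $(x,\hat p)$. Let $\pi_0$ be its pullback to $x(t)$. The mean value theorem along $\tilde Y$ gives $H^\epsilon(\pi)\ge H^\epsilon(\pi_0)+\theta$. Also $\pi\cdot\dot z=\pi_0\cdot\dot x+\dot\theta\,\pi\cdot Y$ and $\pi_0\cdot\dot x\le H^\epsilon(\pi_0)$. Hence
$$H^\epsilon(\pi)-\pi\cdot\dot z\ge\theta-\dot\theta\,\pi\cdot Y.$$
The right side is nonnegative in (a), equals $\theta_0$ when $\theta\equiv\theta_0$, and is at least $c_0\theta_0$ in (b). By Lemma 3.1(c), a uniform positive margin permits a lower level. ∎

### A.4. Proof of Proposition 3.3

We first note that every complete rigid trajectory lifts to an extremal. On a compact interval it minimizes the level among trajectories with the same endpoints and free duration. Treat the level as a constant state variable and apply Lemma 2.2. The maximum condition selects active indices, and $E=0$. The $x$-component of the adjoint cannot vanish. If it did, the adjoint of the level would be constant, and its two endpoint conditions would force all multipliers to vanish. Compactness gives a lift on $\mathbb R$.

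Let $C$ be a class, and suppose that $\Phi\equiv\epsilon$ on $C$. Take a complete trajectory $x$ in $C$. It is rigid. Otherwise, by steering, a neighbourhood of the midpoint of a lower-level connection would lie in $C$, making $\epsilon$ a local minimum value of $\Phi$. Lift $x$ to an extremal.

*Case 1: the extremal is fast at some time.* By Proposition 3.2 it meets an arc of some $Z_j$ at a point $z$. Since $\epsilon$ is good, $\Phi$ has nonzero derivative along the arc at $z$. Thus $\Phi<\epsilon$ on an open subarc with endpoint $z$. Together with $z$, this is a connected set of chain recurrent points, so it lies in $C$. This is a contradiction.

*Case 2: the extremal is always slow.* Apply Lemma A.1(a) with $\theta(t)=\theta_0e^{-|t-t_0|/\|Y\|_\infty}$. The resulting trajectory approaches $C$ in both time directions. Hence $\varphi^{\theta_0}(x(t_0))\in C$ for every $t_0$. Thus $C$ contains the complete lower-level trajectory $\varphi^{\theta_0}\circ x$. Its limit points have $\Phi<\epsilon$, again a contradiction.

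So some $z\in C$ has $\ell(z,z)<\epsilon$. By continuity of $\ell$, every $q\in Q$ sufficiently close to $z$ has the required properties. ∎

### A.5. Proof of Proposition 3.4

Since $\epsilon$ is not a local minimum value,
$$\{\ell(q,\cdot)\le\epsilon\}=\operatorname{cl}\{\ell(q,\cdot)<\epsilon\}.\tag{A.5}$$
Steering therefore gives the following fact.

$(*)$ If $\ell(q,z)\le\epsilon$ and a lower-level trajectory of positive duration joins $z$ to $z'$, then $\ell(q,z')<\epsilon$.

In particular, trajectories in $\Sigma_q$ are rigid. Suppose that an extremal in $\Sigma_q$ has bounded $p$ on $[0,\infty)$.

*Case 1: the extremal is eventually always slow.* On the slow tail, (A.4) forces $p\cdot Y>0$. Indeed, a nonpositive value would become negative and then tend to $-\infty$. Integrating (A.4) and using (A.3) gives $\hat p\cdot Y\ge2c_0$.

A limit of normalized time translates is a complete slow extremal in $\Sigma_q$ with the same inequality. Denote its trajectory by $\bar x$. Apply Lemma A.1(a) with $\theta=\theta_0e^{t/\|Y\|_\infty}$ for $t\le0$. It shows that $z=\varphi^{\theta_0}(\bar x(0))$ is reached at level $\epsilon$ from points arbitrarily close to $\Sigma_q$. Hence $\ell(q,z)\le\epsilon$. Lemma A.1(b) joins $z$ to $\bar x(1)\in\Sigma_q$ at a lower level, contradicting $(*)$.

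*Case 2: the extremal is fast at arbitrarily large times.* Proposition 3.2 gives times $t_i\to\infty$ at which $x(t_i)\in Z_j$ for an active index $j$. Let $m_i$ be the $h$-derivative of $\ell(q,\cdot)$ along the arc at $x(t_i)$. The arcs meet $\Sigma_q$ in finitely many points, so $|m_i|\ge m>0$.

Fix $i$. The sets of times in $[0,t_i]$ at which the different indices $j\ge1$ are active are disjoint and compact. By a partition of unity, there is a Lipschitz vector field $e(t)$ along $x$ with $p\cdot e>0$ which equals $\partial_h$ of the $j$th chart near the $j$th of these sets. For a real number $\beta\le\frac12$, put
$$\xi(t)=\beta\,\frac{\int_0^t|p|}{p(t)\cdot e(t)}\,e(t),\qquad x_\tau(t)=\exp_{x(t)}(\tau\xi(t)).$$
We claim that for almost every $t$, as $\tau\to0^+$,
$$\operatorname{dist}\big(\dot x_\tau(t),V_{\mathcal G^{\epsilon+\tau}}(x_\tau(t))\big)=o(\tau).\tag{A.6}$$

Fix $t$, and use the $j$th chart if some $j\ge1$ is active. The extremal inclusion expresses $\dot x$ as $f(x)$, where $f=\lambda f_u+(1-\lambda)g_j^\epsilon$ and $u$ is the maximizer for $H_0^\epsilon$. Here $\lambda=1$ if no $j\ge1$ is active. The field $g_j^\epsilon$ has a continuous $h$-derivative. Hence the directional derivative $D_\xi f$ exists, and $\dot p\cdot\xi=-p\cdot D_\xi f$. With $\eta=\dot\xi-D_\xi f$, we get
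$$\dot x_\tau=f(x_\tau)+\tau\eta+o(\tau),\qquad p\cdot\eta=\beta|p|.$$

Every outer unit normal $\pi$ to the velocity set at $\dot x$ satisfies $\pi\cdot\eta\le1$. To see this, consider two possibilities.

- If $\lambda>0$, then $\pi$ is also normal at $f_u(x)$ to the smooth body with support function $H_0^\epsilon$. Thus $\pi=\hat p$ and $\pi\cdot\eta=\beta$.
- If $\lambda=0$, then $\eta$ is parallel to $\partial_h$, and $j$ is active at both $\pi$ and $\hat p$. Lemma 3.1(a) gives $\pi\cdot\eta=\beta(1+O(\kappa))\le1$.

If the distance in (A.6) is positive, it equals $\pi_\tau\cdot\dot x_\tau-H^{\epsilon+\tau}(x_\tau,\pi_\tau)$ for a unit covector $\pi_\tau$. By Lemma 3.1(c), this is at most $\tau(\pi_\tau\cdot\eta-1)+o(\tau)$. Every limit of such $\pi_\tau$ is an outer normal at $\dot x$, so (A.6) follows.

The distance in (A.6) is also uniformly $O(\tau)$. By dominated convergence and Filippov's estimate, a trajectory of level $\epsilon+\tau$ from $x(0)$ ends within $o(\tau)$ of $x_\tau(t_i)$. Since $\ell$ is Lipschitz,
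$$\ell(q,x_\tau(t_i))\le\epsilon+\tau+o(\tau).$$
The vector $\xi(t_i)$ is tangent to the arc, so
$$\beta\,m_i\,\frac{\int_0^{t_i}|p|}{p(t_i)\cdot\partial_h}\le1\qquad\text{for all }\beta\le\tfrac12.$$
Letting $\beta\to-\infty$ gives $m_i\ge0$, and hence $m_i\ge m$. Taking $\beta=\frac12$ then gives
$$|p(t_i)|\ge C^{-1}\int_0^{t_i}|p|$$
with $C$ independent of $i$. In particular, $|p(t_i)|$ is bounded away from zero. By (A.3) the integral diverges, so $|p(t_i)|\to\infty$. This contradiction completes the proof. ∎

## Appendix B. Technical proofs from Section 3.2

As $\tau\to0$, the velocity sets of $\tau$-near systems converge uniformly to those of $\mathcal G^\epsilon$. Lemma 3.1(c) gives $\omega=\omega(\tau)\to0$ such that
$$V_{\mathcal G^{\epsilon-\omega}}(x)\subset V_{\mathcal F}(x)\subset V_{\mathcal G^{\epsilon+\omega}}(x).\tag{B.1}$$
The set $A$ in Proposition 3.5 is forward invariant by Filippov's estimate. It satisfies
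$$\{\ell(q,\cdot)<\epsilon-\omega\}\subset A\subset\{\ell(q,\cdot)\le\epsilon+\omega\}.\tag{B.2}$$

### B.1. Proof of Proposition 3.5

*Step 1: uniform growth.* There is $T_0$ such that, along any extremal in $\Sigma_q$ of duration $T_0$, the norm $|p|$ reaches twice its initial value. Otherwise compactness would produce an extremal contradicting Proposition 3.4. Iterating, and using the uniform bound on $\frac d{dt}\log|p|$, we find $T>1$ such that
$$|p(T)|\ge3|p(0)|\tag{B.3}$$
for every extremal on $[0,T]$ in $\Sigma_q$.

*Step 2: an optimization problem.* Suppose the proposition fails for this $T$. Then there are $\tau_k$-near systems $\mathcal F_k$, with $\tau_k\to0$, and trajectories satisfying
$$d_k(x(0))=r_k\to0,\qquad d_k(x(T))>r_k/2,$$
where $d_k$ is the distance to the corresponding set $A_k$. Invariance gives $r_k>0$. Together with Gronwall's inequality, it also gives a uniform $K_0$ such that $d_k(x(t))\le K_0d_k(x(0))$ for all trajectories and $0\le t\le T+1$.

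Put $\chi_k(r)=r/2+K_0(r-r_k)_+^2/r_k$. Over trajectories of $\mathcal F_k$ with duration $S\in[T-1,T+1]$, maximize
$$d_k(x(S))-\chi_k\big(d_k(x(0))\big)-\sqrt{r_k}\,(S-T)^2.$$
By compactness and convexity, the maximum is attained at some $(x_k,S_k)$. It is positive. Therefore $0<d_k(x_k(0))<4r_k$ and $S_k\to T$. The trajectory $x_k$ stays outside $A_k$ and within $4K_0r_k$ of it. By (B.2), $\ell(q,x_k(t))\to\epsilon$ uniformly.

Replace $d_k(x(0))$ in the objective by $\operatorname{dist}(x(0),a_k)$, where $a_k\in A_k$ is nearest to $x_k(0)$. The pair $(x_k,S_k)$ still maximizes, and the initial cost is now $C^1$ near $x_k(0)$. There are no endpoint constraints, so Lemma 2.2 holds with $\lambda=1$. Since $\chi_k'\ge\frac12$ and $d_k$ is $1$-Lipschitz, it gives
$$|p_k(0)|\ge\tfrac12,\qquad|p_k(S_k)|\le1,\qquad|E_k|\le2\sqrt{r_k}.$$

*Step 3: the limit.* Almost everywhere, $(-\dot p_k,\dot x_k)=d(p\cdot f)$ at $(x_k,p_k)$ for a maximizing $f\in\mathcal F_k$. Up to $o(1)$ in $C^1$, this $f$ is a convex combination of some $f_u$ and the mollified fields $g_j^\epsilon$. In any limit, the terms with positive weight are maximizing, and hence active. Gradients of the mollifications of $\psi$ accumulate in $\partial\psi$. All limit points of these differentials therefore belong to $\Gamma^\epsilon$ at the limiting covector.

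By the Arzelà–Ascoli theorem and the convergence theorem for convex-valued inclusions [2, §1.4], a subsequence of $(x_k,p_k)$ converges to a solution of the extremal inclusion on $[0,T]$. It has $H^\epsilon=0$, lies over $\Sigma_q$, and satisfies $0<|p(T)|\le2|p(0)|$. This contradicts (B.3). ∎

### B.2. Proof of Theorem 3.6

Tameness is open by definition. We prove density.

*Approximation.* Approximate a given system by the convex hull of smooth fields $F_1,\dots,F_m$. Add smooth fields $F_{m+1},\dots,F_N$ so that the whole list spans every tangent space. Approximate the simplex with vertices $e_1,\dots,e_m\in\mathbb R^N$ by a smooth convex body $U$ of positive curvature. This gives (A1).

Replacing $U$ by its closed $t$-neighbourhood adds $t|p|$ to $H_0$. By Sard's theorem, (A2) holds for arbitrarily small such $t$. By Lemma 3.1(b), $d(\mathcal G_\nu,\mathcal B)=O(\kappa^{1/2})$ uniformly in $\nu$. Since $\kappa$ can be arbitrarily small, it suffices to prove that the $\tau$-near systems satisfy Definition 2.1 for small $\tau$.

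*Estimates for one class.* For each class $C$ of $\mathcal G^\epsilon$, choose $q$ by Proposition 3.3. Let $A^+$ and $A^-$ be the closures of its forward and backward reachable sets under a $\tau$-near system $\mathcal F$.

Proposition 3.5 and Filippov's estimate show that a $\delta$-trajectory starting near $A^+$ satisfies
$$\operatorname{dist}(x(T),A^+)\le\tfrac12\operatorname{dist}(x(0),A^+)+K_1\delta.$$
Iteration gives (2.1) for $A^+$, with a radius $r_C>0$ and constants uniform for small $\tau$. Remark 3.1 gives the same for $A^-$ in reversed time.

It follows that $R^\pm(q)\subset A^\pm$. The reverse inclusions hold because, by (B.1), $q$ lies on a closed trajectory of $\mathcal F$. This proves property 3 for $q$. Property 4 follows by regarding trajectories of $\mathcal F'$ from $q$ as $\delta$-trajectories of $\mathcal F$, and then exchanging the two systems.

*Finiteness.* The chain recurrent set $\{\Phi\le\epsilon\}$ of $\mathcal G^\epsilon$ is compact. Cover it by the open $r_C/2$-neighbourhoods of finitely many distinct classes, with chosen points $q_1,\dots,q_k$. For small $\tau$, these neighbourhoods cover $\{\Phi\le\epsilon+\omega\}$. By (B.1), they therefore cover the chain recurrent set of $\mathcal F$.

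By (A.5), (B.2) and their time reversals, each selected class $C$ lies within $r_C/2$ of both of its sets $A^\pm$ when $\tau$ is small. Thus each chain recurrent point $x$ of $\mathcal F$ is within the radius of (2.1) of both $R^+(q_i)$ and $R^-(q_i)$ for some $i$.

Apply (2.1) to a periodic $\delta$-trajectory through $x$. Letting the number of periods tend to infinity, and then $\delta\to0$, gives $x\in R^+(q_i)$. In reversed time we get $x\in R^-(q_i)$. Hence $x$ belongs to the class of $q_i$.

Since $\epsilon$ is good, $\ell(q_i,q_j)\ne\epsilon$. For small $\tau$, (B.1) shows that $q_i\to q_j$ for $\mathcal F$ exactly when $\ell(q_i,q_j)<\epsilon$. The $k$ classes are therefore distinct, and their connections are constant. Continuity of $\ell$ and $\ell(q_i,q_i)<\epsilon$ give $q_i\in\operatorname{int}C_i$. This proves property 1.

*Periodic solutions.* Fix a compact set of subsystems with closed convex hull $\mathcal F$, and let $x\in\operatorname{int}C_i$. By (B.1), $V_{\mathcal F}(x)$ has interior, so some $n$ subsystems are linearly independent at $x$. Following them successively for small positive times reaches an open subset of $C_i$.

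By relaxation and property 3, the points from which (1.1) reaches $q_i$ are dense in $R_i^-\supset C_i$. Hence (1.1) joins $x$ to $q_i$ with finitely many switches. The time-reversed argument joins $q_i$ to $x$. Concatenating these solutions for two interior points, and repeating the signal periodically, proves property 2.

The last assertion of the theorem follows because convex hulls of finitely many smooth fields are dense in every open subset of $\mathfrak S$. ∎
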